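# HELPFUL NOISE AT EQUILIBRIUM: A RE-ENTRANT PHASE DIAGRAM FOR SPARSE PARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the noise in Langevin training reduce the amount of data a network needs, even when optimisation is perfect? We prove that it can, for two-layer ReLU networks trained on $k$-sparse parity in dimension $d$. We take $k\le\sqrt d$ large and even, a width between $k^2$ and $\sqrt k\,d$, and a fixed weight decay $\lambda$ between $k^{-O(1)}$ and $1/k$. Test error is the squared error of the clipped output, and all scales hold up to powers of $\log k$. Without noise, global minimisers need $k^2d$ samples. In the stationary distribution at temperature $2\kappa^2$, the threshold falls as $\min\{k^2d,\,k\lambda/\kappa^2\}$ until it reaches $\sqrt k\,d$. For $\kappa^2$ between $1/(\sqrt k\,d)$ and $k^{O(1)}/d$, learning fails even with unlimited data. The zero-noise result extends to $k=d$, where it closes the gap between $d^2$ and $d^3$ left by Ardeshir, Hsu and Sanford. For a fixed-width hard-tanh network with an automatic relevance determination prior and fixed odd $k\ge3$, the gain is exponential: $\log^4d$ samples suffice with noise, while $d/2$ do not in the zero-noise limit.

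## 1 INTRODUCTION

| Noise level | Critical sample size $P_c$ | What limits learning |
|---|---|---|
| $\kappa^2\lesssim 1/(k^2d)$ | $k^2d$ | memorising needs less weight |
| $1/(k^2d)\lesssim\kappa^2\lesssim 1/(\sqrt k\,d)$ | $\kappa^{-2}$ | weight competes with entropy |
| $1/(\sqrt k\,d)\lesssim\kappa^2\le k^{O(1)}/d$ | $\infty$ | too few neurons leave the prior |

Table 1: The phase diagram at weight decay $\lambda\approx1/k$, up to powers of $\log k$, under the assumptions of theorem 4.4. $P_c$ is the sample size beyond which the clipped test error stays small.

Networks trained by stochastic gradient Langevin dynamics (SGLD) on sparse parity pass abruptly from memorisation to generalisation. Anonymous (2026) map this transition in the plane of sample size $P$ and noise $\kappa$, and model it by a mean-field theory with automatic relevance determination (ARD). They observe a "helpful noise" regime, in which raising $\kappa$ lowers $P_c$, and they leave the analysis of $P_c(\kappa)$ open.

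The familiar benefit of noise is dynamical: it helps the iterates escape shallow minima (Zhang et al., 2017). We ask whether a benefit remains at equilibrium, where the noiseless competitor is a *global* minimiser with tuned weight decay.

It does, because weight decay and noise charge for different things. Weight decay charges for the total weight of a network. Noise charges about $d$ nats for each neuron whose direction has to be fixed. Parity is expensive in weight and cheap in neurons, whereas memorisation is the reverse. Our **contributions** are as follows.

(i) We **determine the zero-noise threshold**. For large even $k\le d$, width at least $k^2$ and tuned weight decay $\lambda\ge k^{-O(1)}$, it is $k^2d$ up to logarithms (theorem 3.4). The main step is a memorisation theorem that controls neurons and weight simultaneously.

(ii) We **prove a re-entrant phase boundary** for the exact finite-width stationary distribution, in the parameter range of the abstract (theorem 4.4). At fixed weight decay, noise first lowers $P_c$ by a factor of about $k^{3/2}$ and then destroys learning.

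(iii) We **separate this from the case of a fixed prior**. Along the same boundary, changing $\kappa$ at a fixed Gaussian prior moves $P_c$ by at most logarithmic factors. With a fixed ARD prior and a hard-tanh activation, noise can instead help exponentially (section 5).

## 2 BACKGROUND

### 2.1 WEIGHT DECAY, POSTERIOR SAMPLING AND PARITY

The closest result at zero noise is due to Ardeshir et al. (2023). They show that full parity needs total weight $\Theta(d)$. They also show that minimum-norm ReLU interpolants fail below roughly $d^2$ samples and succeed above $d^3$. We use their sawtooth representation and their strategy of comparing the cost of parity with the cost of memorisation.

Bubeck et al. (2020) memorise $P$ points to error $\varepsilon$ with nearly optimal weight and $O((P/d)\log(1/\varepsilon)/\varepsilon)$ neurons. We borrow their Hermite perturbation and greedy fitting. Our application needs a logarithmic dependence on $1/\varepsilon$ and no factors of $\log d$.

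At positive temperature, Suzuki et al. (2023) prove that mean-field Langevin dynamics classifies parities of fixed order from a number of samples linear in $d$. The principle that a narrow teacher has large prior mass underlies Buzaglo et al. (2024) and Vaintrob & Hänni (2026). Rubin et al. (2025) bound sample complexity from below by large deviations of the prior, which they estimate through scaling arguments. Their bound degenerates as the noise vanishes. We follow the same route, but control the evidence with an explicit memorising network. Baglioni et al. (2026) use replica calculations to describe posteriors in which a few neurons carry the features.

To our knowledge, none of these works establishes a sample threshold that decreases with the noise.

### 2.2 SGLD SETUP

The inputs $x_1,\dots,x_P$ are independent and uniform on $\{\pm1\}^d$. The target is $y=\chi_S$ with $|S|=k$, and we take $1\in S$. Except in theorem 5.3, $k$ is even and $\phi$ is the ReLU. Write $\phi_w(x)=\phi(w\cdot x)$ and

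$$f_\theta=\sum_{i=1}^Na_i\phi_{w_i},\qquad \ell(\theta)=\frac1P\sum_{\mu=1}^P\big(f_\theta(x_\mu)-y(x_\mu)\big)^2 .$$

Continuous-time Langevin dynamics with weight decay $\lambda$ and temperature $2\kappa^2$ has the following stationary law.

> **SGLD posterior**
> $$\pi(d\theta)=\frac1Z\,e^{-\ell(\theta)/2\kappa^2}\,\pi_0(d\theta),\qquad \pi_0=\mathcal N(0,\Lambda^{-1}I),\qquad \Lambda=\frac{\lambda}{2\kappa^2}.\tag{1}$$
> At $\kappa=0$, $\theta$ is any global minimiser of $\ell(\theta)+\frac\lambda2|\theta|^2$.

By homogeneity, this covers an output factor $N^{-\gamma}$ and layer-wise decays $\lambda_a,\lambda_w$, with $\lambda=N^\gamma\sqrt{\lambda_a\lambda_w}$. In the notation of Anonymous (2026), $\Lambda=N^\gamma\sqrt d/(\sigma_a\sigma_w)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm on the cube, and $m_S(f)=\mathbb E_x[f\chi_S]$. The *weight* of a network is $\sum_i|a_i||w_i|$. It is at most $|\theta|^2/2$, with equality after rescaling each neuron so that $|a_i|=|w_i|$.

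Let $[z]$ denote $z$ clipped to $[-1,1]$, and put $\operatorname{err}(f)=\|[f]-y\|^2$. Averaging over the sample and $\theta$, define

$$\mathcal E=\mathbb E\operatorname{err}(f_\theta),\qquad \mathcal E_{\rm raw}=\mathbb E\|f_\theta-y\|^2\ \ge\ \mathcal E .$$

**Conventions.** Fix $A\ge2$ and put $L=\log k$. We write $X\ll Y$ for $X\le Y/L^{100}$; the exponent is not optimised. Limits are taken as $k\to\infty$, uniformly in the other parameters, so $d$ may be arbitrarily large compared with $k$. Constants $C,c>0$ depend only on $A$.

## 3 THEORY I: WEIGHT DECAY WITHOUT NOISE

### 3.1 TWO WAYS TO FIT THE DATA

**Lemma 3.1 (parity).** *There is a network with at most $CL\sqrt k$ neurons and weight at most $CL^2k$ whose training loss is at most $k^{-A}$ with probability $1-o(1)$.*

**Theorem 3.2 (memorisation).** *Let $k\le d$, $P\le k^2d$ and $\bar P=\max(P,d)$. With probability $1-o(1)$, every $\pm1$ labelling of the sample is fitted to mean squared error $k^{-A}$ by a network with*

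$$\text{at most } L^{32}\bar P/d\ \text{ neurons and weight at most } L^{16}\sqrt{P/d}.$$

*With $P+1$ neurons, the same weight suffices for an exact fit.*

*Proof.* See sections A.1 and A.2. □

### 3.2 SMALL WEIGHT PREVENTS LEARNING

Let $\partial_jf$ be half the difference between the values of $f$ at $x_j=1$ and $x_j=-1$. Define the seminorm

$$\Gamma(f)=\mathbb E\,|\partial_j\partial_{j'}f(x)|,$$

where $x$ is uniform and $j\ne j'$ are uniform in $S$. It measures the curvature of $f$ in the relevant coordinates.

**Lemma 3.3.** *If $\Gamma(f)=o(1)$, then $\operatorname{err}(f)\ge1-o(1)$. Moreover, $\Gamma(\phi_w)\le2|w_S|/k$ for every $w$.*

**Theorem 3.4.** *Let $\kappa=0$, $k\le d$ and $N\ge k^2$. Each of the following holds with probability $1-o(1)$.*

*(a) If $P\ll k^2d$, every minimiser, for every $\lambda\ge k^{-A}$, has $\operatorname{err}\ge1-o(1)$. If also $N>P$, this extends to every $\lambda>0$ and to every interpolant of minimal weight.*

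*(b) If $P\gg k^2d$ and $k^{-A}\le\lambda\ll1/k$, every minimiser has $\operatorname{err}=o(1)$.*

*Proof.* See sections A.3 and A.4. □

Lemma 3.3 also holds for neurons with biases, and $\Gamma$ vanishes on affine functions. Part (a) therefore applies to the interpolants of Ardeshir et al. (2023). For even $k=d$, their upper bound $d^3$ is sharp up to logarithms.

## 4 THEORY II: THE ENTROPY OF NEURONS

Throughout this section we assume

$$k\le\sqrt d,\qquad k^2\le N\ll\sqrt k\,d,\qquad k^{-A}\le\lambda\ll\frac1k,\qquad \kappa^2\le\frac{k^A}{d}.\tag{2}$$

In the lemmas, $\kappa>0$. Note that (2) gives $d/\Lambda\le2k^{2A}$.

### 4.1 THE FREE ENERGY OF A SOLUTION

**Lemma 4.1.** *If some network with $n\le N$ neurons and weight $R\le k^2$ has training loss $\ell^*$, then*

$$-\log Z\le\frac{\ell^*}{\kappa^2}+\Lambda R+CL\,(nd+N).$$

*Proof.* See section A.5. □

> **Interpretation.** Up to logarithms and the common term $N$, parity costs $k\Lambda+\sqrt k\,d$ and memorisation costs $\Lambda\sqrt{P/d}+P$. At low noise $\Lambda$ is large and the first terms decide. Raising the noise lowers $\Lambda$, until the second terms decide.

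### 4.2 THE COST OF LEARNING

The next two lemmas give lower bounds matching the two terms in the cost of parity.

**Lemma 4.2.** *For every $t>0$, $\ \pi_0\big(\Gamma(f_\theta)>C(N+t)/(k\Lambda)\big)\le e^{-t}$.*

**Lemma 4.3.** *There is a set $\mathcal W$ of hidden weights $W=(w_i)$ with $\pi_0(\mathcal W^c)\le\exp(-\sqrt k\,d/L^4)$ such that, for all $W\in\mathcal W$ and all readouts $a$,*

$$|m_S(f_\theta)|\le CL^{-1/2}\|f_\theta\|+e^{-cL^2}|a| .$$

*Proof.* See sections A.6 and A.7. □

### 4.3 THE PHASE BOUNDARY

Define

$$P_*(\kappa)=\min\Big\{k^2d,\ \sqrt k\,d+\frac{k\lambda}{\kappa^2}\Big\},\qquad \kappa_*^2=\frac{\lambda\sqrt k}{d}.$$

Thus $P_*$ decreases from $k^2d$ at $\kappa=0$ to $2\sqrt k\,d$ at $\kappa=\kappa_*$. By (2), $\kappa_*^2\ll1/(\sqrt k\,d)$.

**Theorem 4.4.** *Assume (2) and let $\kappa\ge0$.*

*(a) If $\kappa^2\ll1/(\sqrt k\,d)$ and $P\gg P_*(\kappa)$, then $\mathcal E=o(1)$.*

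*(b) If $P\ll P_*(\kappa)$, then $\mathcal E_{\rm raw}\ge1-o(1)$. If also $\kappa\le\kappa_*$, then $\mathcal E\ge1-o(1)$.*

*(c) If $\kappa^2\gg1/(\sqrt k\,d)$, then $\mathcal E_{\rm raw}\ge1-o(1)$ for every $P$, and $\mathcal E\ge1-o(1)$ for all sufficiently large $P$.*

*Proof.* See section A.8. □

Parts (a) and (b) match on the whole range $0\le\kappa\le\kappa_*$. For $\lambda=1/(kL^{100})$, this range meets that of part (c) up to logarithms, which gives Table 1.

## 5 RESULTS

**Corollary 5.1 (fixed weight decay).** *Let $k,N,\lambda$ satisfy (2), and let $2\sqrt k\,d\ll P\ll k^2d$. Then $\mathcal E\ge1-o(1)$ at $\kappa=0$, while $\mathcal E=o(1)$ at $\kappa=\kappa_*$. For every $\kappa>0$, $\mathcal E\ge1-2/\kappa$.*

*Proof.* See section A.8. □

At one sample size, the network thus enters the generalising phase as the noise grows and later leaves it.

**Corollary 5.2 (fixed Gaussian prior).** *Fix $\Lambda\ge d/(2\sqrt k)$ and set $\lambda=2\kappa^2\Lambda$. For every $\kappa$ satisfying (2), the threshold for $\mathcal E$ is $\min\{k^2d,k\Lambda\}$ up to powers of $\log k$.*

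*Proof.* The condition on $\Lambda$ says that $\kappa\le\kappa_*$. Apply theorem 4.4(a) and (b). □

On this branch, only the ratio of temperature to weight decay matters. With an ARD prior (MacKay, 1996) and a saturating activation, noise can help even though the prior is fixed.

**Theorem 5.3 (fixed ARD prior).** *Fix an odd $k\ge3$, a width $N\ge k$ and $\alpha_0>1$, and let $\phi(z)=[z]$. In (1), replace $\pi_0$ by the prior with $a_i\sim\mathcal N(0,1)$ and $w_{ij}\mid\rho\sim\mathcal N(0,1/\rho_j)$, where the $\rho_j$ are independent Gamma variables of shape $\alpha_0$ and rate $\alpha_0/d$. Let $d\to\infty$ with $\log^4d\le P\le d/2$.*

*(a) At $\kappa=1/\log d$, we have $\|f_\theta-y\|\to0$ in probability.*

*(b) With probability tending to one over the sample,*

$$\liminf_{\kappa\to0}\ \pi\big(\|f_\theta-y\|\ge1-k^{-1/2}\big)\ge\tfrac12 .$$

*Proof.* See section A.9. □

Here the labels are noiseless and the network can represent them exactly. The zero-noise posterior nevertheless prefers a memoriser in which every neuron separates the sample, because fitting the labels then constrains only one direction of the readouts.

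## 6 DISCUSSION

For sparse parity, sampling can need polynomially fewer examples than exact minimisation of the same regularised loss. The gain comes from the entropy of the hidden neurons, which penalises memorisation more than it penalises the target. The proofs concern the finite network directly and use no mean-field approximation.

**Limitations.** We make no claim about mixing times. The ReLU results are asymptotic in $k$, so they do not account for the kink that Anonymous (2026) observe at $k=4$ with a fixed prior and finite training time. Their upper bounds concern the clipped output. For $\kappa>\kappa_*$, the lower bound in theorem 4.4(b) is proved only for the unclipped error.

## A PROOFS

We use symmetrisation, contraction and Gaussian concentration (Ledoux & Talagrand, 1991), together with four standard facts.

- **(F1)** For $P\ge d$, the data matrix satisfies $\|X\|_{\rm op}^2\le CP$, both in expectation and with probability $1-e^{-P}$ (Vershynin, 2018).
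- **(F2)** A polynomial $\zeta$ of degree at most $10$ in independent signs or Gaussians satisfies $\mathbb E\zeta^4\le C(\mathbb E\zeta^2)^2$ and $\Pr(|\zeta|>t\sqrt{\mathbb E\zeta^2})\le Ce^{-ct^{1/5}}$ (O'Donnell, 2014).
- **(F3)** Let $Z_1,\dots,Z_n$ be independent and symmetric, with $\Pr(|Z_i|\ge\sigma)\ge3/16$ for some $\sigma>0$. Their sum lies in any given interval of length $t\sigma$ with probability at most $C(1+t)/\sqrt n$ (Rogozin, 1961).
- **(F4)** If $h:\{\pm1\}^n\to[-1,1]$ is nondecreasing or nonincreasing in each coordinate, then $|\hat h(Q)|\le|Q|^{-1/2}$. Indeed, $|\hat h(Q)|\le\mathbb E|\partial_jh|=|\hat h(\{j\})|$ for each $j\in Q$, and Parseval's identity applies.

### A.1 PROOF OF LEMMA 3.1

Put $s=\sum_{j\in S}x_j$, so that $\chi_S=(-1)^{(k-s)/2}$, and let $J=\lceil L\sqrt k\rceil$. Let $h$ interpolate the points $(2j,(-1)^j)$, $|j|\le J$, linearly and be constant outside $[-2J,2J]$. Then $h(s)=(-1)^J+\sum_{|j|\le J}c_j|s-2j|$ with $|c_j|\le1$. Since $h$ is even,

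$$h(s)=h(x_1s)=(-1)^J|x_1|+\sum_{|j|\le J}c_j|s-2jx_1| .$$

Each absolute value is a sum of two ReLUs. Hence $(-1)^{k/2}h(s)$ uses at most $CJ$ neurons and weight $CJ^2$. It is bounded by one and equals $\chi_S$ when $|s|\le2J$. By Hoeffding's inequality, its expected training loss is at most $8e^{-2L^2}$. Markov's inequality completes the proof. □

### A.2 PROOF OF THEOREM 3.2

If $P<d$, add independent inputs with target zero, so that there are $\bar P$ inputs. We use only units $|w\cdot x|$. We may therefore flip the sign of each input and assume that its first coordinate is $1$. Put $\hat x_\mu=x_\mu/\sqrt d$ and $G_{\mu\nu}=\hat x_\mu\cdot\hat x_\nu$.

**Step 1: Properties of the sample.** With probability $1-o(1)$, (F1) holds and

$$\|G^{\circ m}-I\|_{\rm op}\le d^{-1/3}\ \ (m=10,11),\qquad \max_\nu\sum_{\mu\ne\nu}(dG_{\mu\nu}^2-12L)_+\le\frac d{\sqrt k},\tag{3}$$

where $G^{\circ m}$ is the entrywise power. The first bound follows from $\bar P\le d^3$ and $\max_{\mu\ne\nu}|G_{\mu\nu}|\le d^{-1/3}$, which holds by Hoeffding's inequality.

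For the second, condition on $x_\nu$. The summands are then independent. Since $\mathbb Ee^{dG_{\mu\nu}^2/4}\le\sqrt2$, each summand $Y$ satisfies $\mathbb Ee^{Y/4}\le1+\sqrt2k^{-3}$. The failure probability is at most $\bar P\exp(\sqrt2\,d/k-d/(4\sqrt k))=o(1)$.

Fix such a sample and any unit vector $r\in\mathbb R^{\bar P}$. By (3),

$$V_\mu:=\sum_{\nu\ne\mu}r_\nu^2\,dG_{\mu\nu}^2\le12L+e_\mu,\qquad e_\mu\ge0,\qquad\sum_\mu e_\mu\le d/\sqrt k .$$

Suppose $\zeta_\mu$ are polynomials as in (F2) with $\mathbb E\zeta_\mu^2\le K+Ce_\mu$, where $0<K\le k$. Then

$$\mathbb E\sum_\mu\zeta_\mu^2\,\mathbf 1\{|\zeta_\mu|>L^6\sqrt K\}=o(d).\tag{4}$$

Indeed, the indices with $Ce_\mu>K$ contribute at most $2Cd/\sqrt k$ in total. By (F2), each other index contributes at most $CKe^{-cL^{6/5}}\le k^{-3}$.

We next prove that

$$M:=\max_{|w|=1}\Big|\sum_\mu r_\mu|w\cdot x_\mu|\Big|\ \ge\ \frac{\sqrt d}{L^{15}}.\tag{5}$$

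Because the first coordinate acts as a bias, all $v\in\mathbb R^d$ and $b\in\mathbb R$ satisfy

$$\Big|\sum_\mu r_\mu|v\cdot\hat x_\mu-b|\Big|\le M\big(|v|/\sqrt d+|b|\big).\tag{6}$$

Set $b=L^7$, and call $\mu$ *heavy* if $|r_\mu|>4b/\sqrt d$.

**Step 2: The heavy indices carry at least half of $|r|^2$.** After possibly negating $r$, the positive heavy indices $J$ satisfy $\sum_Jr_\mu^2\ge1/4$. With independent signs $\epsilon_\nu$, let

$$v=\sqrt d\sum_{\nu\in J}\epsilon_\nu r_\nu\hat x_\nu,\qquad u_\mu=v\cdot\hat x_\mu=\sqrt d\,\epsilon_\mu r_\mu\mathbf 1_{\mu\in J}+\zeta_\mu .$$

Then $\mathbb E|v|^2\le d$ and $\mathbb E\zeta_\mu^2\le V_\mu$. Term by term,

$$\sum_\mu r_\mu(|u_\mu|-b)_+\ge\sum_{\mu\in J}r_\mu(\sqrt d\,r_\mu-2b)-\sum_\mu|r_\mu|(|\zeta_\mu|-b)_+ .$$

The first sum on the right is at least $\sqrt d/8$. The second has expectation $o(\sqrt d)$, by Cauchy–Schwarz and (4) with $K=12L$. Since $(|u|-b)_+=\frac12|u-b|+\frac12|u+b|-b$, (6) bounds the expectation of the left side by $M(1+2b)$. This gives (5).

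**Step 3: The other indices carry at least half of $|r|^2$.** Put $\tilde r_\mu=\sqrt d\,r_\mu$ on these indices and $\tilde r_\mu=0$ on the heavy ones. Let $\psi(z)=\int_0^1\beta(\omega)\sin(\omega z)\,d\omega$, where $\beta\ge0$ is a nonzero smooth bump supported in $(0,1)$. This is a Schwartz function with frequencies in $[-1,1]$. For standard Gaussian $z$,

$$c_\psi:=\mathbb E[\psi'(z)\mathrm{He}_{10}(z)]=\mathbb E\psi^{(11)}(z)\neq0 .$$

Draw $g\sim\mathcal N(0,I_d)$ and set

$$z_\mu=g\cdot\hat x_\mu,\quad v=\sum_\nu\tilde r_\nu\mathrm{He}_{10}(z_\nu)\hat x_\nu,\quad u_\mu=v\cdot\hat x_\mu,\quad \Psi(t)=\sum_\mu r_\mu\psi(z_\mu+tu_\mu).$$

Hermite orthogonality and (3) give

$$|\mathbb E\Psi'(0)|=|c_\psi\,r^\top G^{\circ11}\tilde r|\ge c\sqrt d,\qquad \mathbb E|v|^2\le Cd,\qquad \mathbb Eu_\mu^2\le C(\tilde r_\mu^2+V_\mu)\le CL^{14}+Ce_\mu .$$

From $\psi(z)=\frac12\int\psi''(s)|z-s|\,ds$ and (6), we obtain $\mathbb E|\Psi(t)|\le CM(1+|t|)$.

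Let $\eta$ be a real even Schwartz function whose Fourier transform equals one on $[-1,1]$. With $b'=L^{14}$, put

$$D=\int b'\eta(b't)\Psi'(t)\,dt.$$

Integration by parts gives $\mathbb E|D|\le CMb'$. An index with $|u_\mu|\le b'$ contributes equally to $D$ and $\Psi'(0)$, because its frequencies in $t$ lie in $[-b',b']$. For any other index, the two contributions differ by at most $C|r_\mu||u_\mu|$. Hence $\mathbb E|D-\Psi'(0)|=o(\sqrt d)$, by (4) with $K=CL^{14}$. It follows that $CML^{14}\ge c\sqrt d$, which gives (5).

**Step 4: Greedy fitting.** Put $\delta=\sqrt d/L^{15}$. For any residual $r$, (5) supplies a unit vector $w$ such that $h=\pm(|w\cdot x_\mu|)_\mu$ satisfies $r\cdot h\ge\delta|r|$. By (F1), $|h|^2\le C_0\bar P$. Subtracting $\delta|r|h/(C_0\bar P)$ multiplies $|r|^2$ by at most $1-\delta^2/(C_0\bar P)$.

Initially $|r|^2=P$. After $\lceil ALC_0\bar P/\delta^2\rceil$ steps, $|r|^2\le Pk^{-A}$. The coefficients sum to at most $2\sqrt P/\delta$, however many steps are taken. Each step uses two ReLUs, which proves the first claim. Passing to the limit and applying Carathéodory's theorem in $\mathbb R^P$ proves the second. □

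### A.3 PROOF OF LEMMA 3.3

Fix $q\ge2$. Choose a uniform $q$-subset $Q\subset S$ and fix the coordinates outside $Q$ at random. On $\{\pm1\}^Q$, the mean absolute second difference is a seminorm whose kernel consists of the affine functions. The restriction of $f$ is therefore within expected uniform distance $C_q\Gamma(f)$ of an affine function.

A clipped affine function satisfies (F4). Hence $|m_S([f])|\le q^{-1/2}+C_q\Gamma(f)$. Since $\operatorname{err}(f)\ge1-2m_S([f])$ and $q$ is arbitrary, the first claim follows.

For the second, flip coordinates so that $w_S\ge0$. Convexity gives $\partial_j\partial_{j'}\phi_w\ge0$. With $s=\sum_{j\in S}x_j$,

$$k(k-1)\Gamma(\phi_w)=\mathbb E\big[(\phi_w-\phi_{w_{S^c}})(s^2-k)\big]\le|w_S|\sqrt{2k(k-1)} .\qquad\square$$

### A.4 PROOF OF THEOREM 3.4

(a) Comparison with the networks of theorem 3.2 shows that each network in question has weight at most $1+L^{16}\sqrt{P/d}=o(k)$. Apply lemma 3.3.

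(b) Let $\operatorname{gap}(\theta)$ be the absolute difference between $\operatorname{err}(f_\theta)$ and its empirical version. Clipping reduces the loss, so $\operatorname{err}\le\ell+\operatorname{gap}$. With independent signs $\epsilon_\mu$, put $H(w)=P^{-1}\sum_\mu\epsilon_\mu\phi(w\cdot x_\mu)$. For any set $\Theta$ that does not depend on the sample, symmetrisation and contraction give

$$\mathbb E\sup_\Theta\operatorname{gap}\le C\,\mathbb E\sup_\Theta\Big|\sum_ia_iH(w_i)\Big| .\tag{7}$$

The gradients of $H$ have the form $P^{-1}\sum_{\mu\in I}\epsilon_\mu x_\mu$, where $I$ is cut out by a halfspace through the origin. There are at most $(eP/d)^d$ such sets. A union bound over these sets and a $1/2$-net of the sphere, together with (F1), gives

$$\mathbb E\operatorname{Lip}(H)^2\le C\varepsilon_P^2,\qquad \varepsilon_P^2:=\frac dP\log\frac{eP}d .\tag{8}$$

When $P\gg k^2d$, we have $\varepsilon_P\le1/(kL^{10})$.

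By comparison with lemma 3.1, every minimiser has $\ell\le C\lambda L^2k=o(1)$ and weight at most $CL^2k$. On the networks of this weight, (7) and (8) bound the expected supremum of the gap by $CL^2k\,\varepsilon_P=o(1)$. □

### A.5 PROOF OF LEMMA 4.1

Let $\theta^*$ represent the given network, with $|a_i^*|=|w_i^*|$ and all unused neurons zero. Put $\delta=k^{-2A-2}$. Let $\nu$ be the product Gaussian with mean $\theta^*$ and the following variances: $\delta^2/\Lambda$ for all readouts and for the incoming weights of the $n$ used neurons, and $1/\Lambda$ elsewhere. Then

$$\mathrm{KL}(\nu\,\|\,\pi_0)\le\Lambda R+(nd+N)\log(1/\delta).$$

Write $f_\theta-f_{\theta^*}=\sum_ia_i^*(\phi_{w_i}-\phi_{w_i^*})+\sum_i(a_i-a_i^*)\phi_{w_i}$. Apply Cauchy–Schwarz to the first sum and independence to the second. At every $x$ this gives

$$\mathbb E_\nu(f_\theta-f_{\theta^*})^2\le\frac{C\delta^2}{\Lambda}\Big(Rnd+\frac{Nd}\Lambda\Big)\le C\kappa^2(nd+N),$$

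where we used $1/\Lambda\le2k^A\kappa^2$ and $d/\Lambda\le2k^{2A}$. The claim follows from the variational bound $-\log Z\le\mathbb E_\nu\ell/(2\kappa^2)+\mathrm{KL}(\nu\|\pi_0)$. □

### A.6 PROOF OF LEMMA 4.2

Let $g\sim\mathcal N(0,I_d)$. Call $g$ *regular* if at least $d/4$ coordinates outside $S$ have $|g_j|\ge1/2$. This fails with probability at most $e^{-cd}$.

Put $u=|g_j|+|g_{j'}|$. The difference $\partial_j\partial_{j'}\phi_g$ is bounded by $u$. It vanishes unless the rest of the preactivation lies in $[-u,u]$. For regular $g$, (F3) therefore gives

$$\Gamma(\phi_g)\le C(1+|g_S|^2/k)/\sqrt d .$$

This is at most $C/k$ when $|g_S|\le2\sqrt k$, because $k\le\sqrt d$. Using lemma 3.3 in the remaining cases, we obtain

$$\Gamma(\phi_g)\le\frac Ck\,\xi(g),\qquad \xi(g)=1+(|g_S|-\sqrt k)_++\sqrt k\,\mathbf 1\{g\text{ is not regular}\}.$$

Gaussian concentration gives $\mathbb Ee^{c\xi^2}\le C$. Finally,

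$$\Gamma(f_\theta)\le\frac C{k\Lambda}\sum_i\big(\Lambda a_i^2+\xi(\sqrt\Lambda\,w_i)^2\big),$$

and Chernoff's inequality proves the lemma. □

### A.7 PROOF OF LEMMA 4.3

Let $m=\lceil k/L^2\rceil$. Put each coordinate into a random set $Q$ independently with probability $1/m$, and define

$$Tf=\mathbb E[f\chi_S\mid Q,x_{Q^c}] .$$

Then $\mathbb E\,Tf=m_S(f)$ and $\mathbb E(Tf)^2\le\|f\|^2$. The event $\Omega_0=\{|Q\cap S|\ge2\}$ has probability $1-O(1/L)$. On it, $T$ annihilates functions that are affine in $x_Q$.

**Step 1: Typical neurons.** Let $g\sim\mathcal N(0,I_d)$. We use

$$\phi(z)=\frac z2+\frac1\pi\int_0^\infty\frac{1-\cos\omega z}{\omega^2}\,d\omega,\qquad |T\cos(\omega g\cdot x)|\le\prod_{j\in Q\cap S}|\sin\omega g_j|\prod_{j\in Q\setminus S}|\cos\omega g_j| .$$

On $\Omega_0$, the product is at most $\omega^2|g_S|^2$. Its mean over $Q$ is at most $e^{-D(\omega)/m}$, where

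$$D(\omega)=\sum_{j\in S}(1-|\sin\omega g_j|)+\sum_{j\notin S}(1-|\cos\omega g_j|).$$

Let $\omega_0=\sqrt{k/d}$. If $|g_S|\le\sqrt d/2$ and $\omega\le\omega_0$, the first sum is at least $k/2$. For fixed $\omega\ge\omega_0$, each term of the second sum exceeds $ck/d$ with probability at least $1/2$. Hence $\Pr(D(\omega)<c_1k)\le e^{-cd}$ for some constant $c_1\in(0,1/2)$.

Call $g$ *typical* if

$$|g_S|\le\sqrt d/2\qquad\text{and}\qquad\int_{\omega_0}^\infty\mathbf 1\{D(\omega)<c_1k\}\,\omega^{-2}d\omega\le e^{-L^2}.$$

By Gaussian concentration, Fubini's theorem and Markov's inequality, $g$ is atypical with probability at most $e^{-cd}$. For typical $g$,

$$\mathbb E\big[\mathbf 1_{\Omega_0}|T\phi_g|\big]\le\int_0^\infty\min\big\{|g_S|^2,\ e^{-c_1k/m}\omega^{-2}\big\}\,d\omega+e^{-L^2}\le C(1+|g_S|)e^{-cL^2}.\tag{9}$$

**Step 2: Arbitrary neurons.** For every $g$,

$$\Pr\big(|g_{Q^c}\cdot x_{Q^c}|<L|g_Q|\big)\le CL/\sqrt m .\tag{10}$$

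This is a restriction lemma in the spirit of Kabanets et al. (2017), and we prove it by the block argument of Peres (2004).

Assign the coordinates independently to $m$ blocks, and let $Q$ be a uniformly chosen block. Order the blocks by the norms $\sigma_1\ge\dots\ge\sigma_m$ of $g$ on them. A block of norm zero does not contribute to (10). By the Paley–Zygmund inequality, each block preceding block $l$ contributes at least $\sigma_l/2$ in absolute value to $g\cdot x$ with probability at least $3/16$. By (F3), the probability in (10) for block $l$ is at most $CL/\sqrt l$. Averaging over $l$ proves (10).

Outside the event in (10), $\phi_g$ differs from an affine function of $x_Q$ by at most $(|g_Q\cdot x_Q|-L|g_Q|)_+$. If $\Omega_0$ also holds, Hoeffding's inequality gives

$$|T\phi_g|\le C|g|e^{-L^2/2}.\tag{11}$$

**Step 3: The whole network.** Put $g_i=\sqrt\Lambda\,w_i$. Let $\mathcal W$ be the set on which at most $\sqrt k/L^3$ of the $g_i$ are atypical, $\sum_i|g_{i,S}|^2\le k^2d$, and $\max_i|g_i|^2\le k^2d$. The probability of having at least $n$ atypical neurons is at most $(Ne^{-cd})^n$. Together with chi-squared tail bounds, this gives $\pi_0(\mathcal W^c)\le\exp(-\sqrt k\,d/L^4)$.

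Fix $W\in\mathcal W$. Let $\Omega$ be the part of $\Omega_0$ on which the event in (10) occurs for no atypical neuron. Then $\Pr(\Omega^c)\le C/L$. By (9), (11) and Cauchy–Schwarz,

$$|m_S(f_\theta)|\le\Pr(\Omega^c)^{1/2}\|f_\theta\|+Ce^{-cL^2}|a|\sqrt{k^3d/\Lambda}.$$

The last square root is polynomial in $k$ and is absorbed by decreasing $c$. □

### A.8 PROOF OF THEOREM 4.4 AND COROLLARY 5.1

The case $\kappa=0$ is theorem 3.4, so let $\kappa>0$. Apply lemma 4.1 to the parity network, the memorising network and the zero network. With probability $1-o(1)$, $-\log Z$ is at most each of

$$B_{\rm par}=CL^2(k\Lambda+\sqrt k\,d),\qquad B_{\rm mem}=CL^{33}\big(\Lambda\sqrt{\bar P/d}+\bar P+N\big),\qquad B_0=\kappa^{-2}+CLN .$$

We use $B_{\rm mem}$ only when $P\ll k^2d$, in which case the memorising network has at most $k^2\le N$ neurons. Since $\ell\ge0$, every event $E$ satisfies

$$\pi(E)\le\pi_0(E)/Z .\tag{12}$$

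**Part (a).** Put $B=B_{\rm par}$. Then $\kappa^2B=o(1)$ and $\pi(\ell>4\kappa^2B)\le e^{-B}$. By (12), it suffices to show that, with probability $1-o(1)$,

$$\pi_0(\operatorname{gap}>1/L)\le e^{-2B}.\tag{13}$$

Suppose first that $P_*=\sqrt k\,d+2k\Lambda$. By Hoeffding's inequality and Fubini's theorem, the left side of (13) has expectation at most $2e^{-P/(8L^2)}\le e^{-3B}$. Markov's inequality gives (13).

Otherwise $P_*=k^2d$ and $k\Lambda\ge\sqrt k\,d$. Put $R=4B/\Lambda$, so that $N/\Lambda\le R\le CL^2k$. Draw $\theta^0\sim\pi_0$ independently of the sample. If $|\theta-\theta^0|^2\le R$, then

$$\Big|\sum_ia_iH(w_i)\Big|\le\big(|a^0|+\sqrt R\big)\Big(\Big(\sum_iH(w_i^0)^2\Big)^{1/2}+\sqrt R\operatorname{Lip}(H)\Big).$$

Here $\mathbb E|a^0|^2=N/\Lambda$ and $\mathbb E\sum_iH(w_i^0)^2\le Nd/(\Lambda P)$. By (7) and (8), the supremum of the gap over this ball has expectation at most $CR\varepsilon_P\le CL^{-8}$.

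Thus, with probability $1-o(1)$, the centres $\theta^0$ for which this supremum is at most $1/L$ have prior mass at least $1/2$. By Gaussian isoperimetry, their $\sqrt R$-neighbourhood misses prior mass at most $e^{-\Lambda R/2}=e^{-2B}$. This proves (13).

**Part (b) for $\kappa\le\kappa_*$.** Here $k\Lambda\ge\sqrt k\,d/2$, so $P_*\le\min\{k^2d,4k\Lambda\}$. The assumptions give $B_{\rm mem}\le k\Lambda/L$. Lemma 4.2 with $t=2k\Lambda/L$, together with (12), yields

$$\pi\big(\Gamma(f_\theta)>C/L\big)\le e^{-k\Lambda/L}=o(1).$$

Lemma 3.3 now gives $\mathcal E\ge1-o(1)$.

**Part (b) for $\kappa>\kappa_*$, and part (c).** In the first case, $\Lambda\le d/(2\sqrt k)$ and $P_*\le2\sqrt k\,d$, so $B_{\rm mem}\le\sqrt k\,d/L^5$. In the second, $B_0\le\sqrt k\,d/L^5$. In both cases, lemma 4.3 and (12) give $\pi(\mathcal W^c)=o(1)$.

Given $W$, the readouts are Gaussian, and their mean $\bar a$ minimises $\ell+\frac\lambda2|a|^2$. Let $\bar f$ be the corresponding network. Comparison with $a=0$ shows that its training loss is at most one and that $|\bar a|^2\le2k^A$. For $W\in\mathcal W$, it follows that $|m_S(\bar f)|\le\varepsilon(1+\|\bar f\|)$ with $\varepsilon=CL^{-1/2}$. Hence

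$$\|\bar f-y\|^2\ge1+\|\bar f\|^2-2\varepsilon(1+\|\bar f\|)\ge1-3\varepsilon.\tag{14}$$

Jensen's inequality gives $\mathcal E_{\rm raw}\ge1-o(1)$.

For sufficiently large $P$, every point of the cube has empirical frequency at least $(1-\varepsilon)2^{-d}$, with probability $1-o(1)$. Then $\|\bar f-y\|^2\le1/(1-\varepsilon)$, and (14) forces $\|\bar f\|=o(1)$. Given $W$, the variable $f_\theta(x)-\bar f(x)$ is symmetric. Clipping is odd and 1-Lipschitz, so the conditional mean of $[f_\theta(x)]$ is at most $|\bar f(x)|$ in absolute value. Therefore $\mathcal E\ge1-o(1)$. □

**Corollary 5.1.** The first two claims are instances of theorem 4.4. For the third, let $\Sigma$ be the covariance of the readouts given $W$. Then

$$\bar a^\top\Sigma^{-1}\bar a=\frac1{\kappa^2P}\sum_\mu\bar f(x_\mu)y(x_\mu)\le\kappa^{-2}.$$

By Pinsker's inequality, $\mathcal N(\bar a,\Sigma)$ is within total variation $1/(2\kappa)$ of $\mathcal N(0,\Sigma)$. Under the latter law, $m_S([f_\theta])$ has mean zero. Hence $\mathcal E\ge1-2/\kappa$. □

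### A.9 PROOF OF THEOREM 5.3

Constants may now depend on $k$, $N$ and $\alpha_0$.

(a) For odd $k$, we have $\chi_S=h(s)$, where $h(s)=(-1)^{(k-s)/2}$ is odd in $s$. Writing $h(s)=x_1h(x_1s)$ and summing the jumps of $h$ gives

$$\chi_S(x)=\sum_{|j|\le(k-1)/2}h(2j+1)\operatorname{sign}(s-2jx_1),\qquad |s-2jx_1|\ge1 .$$

Fix $\delta>0$. Give $k$ neurons these readouts and the relevant preactivations $M(s-2jx_1)$, and set the other readouts to zero. Let $E$ be a small neighbourhood of these values of the readouts and relevant weights. The weights outside $S$ are independent of $E$, and $\mathbb E(w_{i,S^c}\cdot x_{S^c})^2\le C$ at every $x$ because $\alpha_0>1$. We can therefore choose $M$ and $E$, independently of $d$, so that $\mathbb E_{\pi_0}[\ell\mid E]\le\delta$.

Since $\Pr(1\le\rho_j\le2)\ge cd^{-\alpha_0}$, we have $\pi_0(E)\ge c_\delta d^{-k\alpha_0}$. Jensen's inequality gives

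$$-\log Z\le\frac{\delta}{2\kappa^2}+k\alpha_0\log d+C_\delta.$$

As $\delta$ is arbitrary, $-\log Z=o(\kappa^{-2})$ uniformly in the sample. For fixed $\varepsilon>0$, the events $\{|a|>1/\kappa\}$ and $\{\ell>\varepsilon/2\}$ thus have vanishing posterior mass.

If $|a|\le1/\kappa$, each squared residual is at most $C\kappa^{-2}$. For such a $\theta$ with $\|f_\theta-y\|^2\ge\varepsilon$, Chernoff's inequality gives

$$\Pr(\ell\le\varepsilon/2)\le e^{-c\varepsilon P\kappa^2}\le e^{-c\varepsilon\kappa^{-2}}.$$

Fubini's theorem and (12) complete the proof of (a).

(b) The inputs are linearly independent with probability at least $1-2^{P-d}$, since a $j$-dimensional subspace contains at most $2^j$ points of the cube. Fix such a sample. Let $\mathbf y$ be its label vector, $\Phi_{\mu i}=[w_i\cdot x_\mu]$ and $\sigma^2=P\kappa^2$. Relative to the prior, the posterior density of $W$ is proportional to

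$$\sigma^{-1}\det(I+\Phi^\top\Phi/\sigma^2)^{-1/2}\exp\Big(-\tfrac12\mathbf y^\top(\Phi\Phi^\top+\sigma^2I)^{-1}\mathbf y\Big).\tag{15}$$

This is at most $1/\|\Phi\|_{\rm op}$. That bound is integrable: given $\rho$, the variables $w_1\cdot x_1$ and $w_2\cdot x_1$ are independent Gaussians of variance at least $1/\rho_1$, so $\mathbb E\|\Phi\|_{\rm op}^{-1}\le1+C\,\mathbb E\sqrt{\rho_1}$.

As $\sigma\to0$, (15) has a positive limit if the column space of $\Phi$ is the line through $\mathbf y$. It tends to zero for almost every other $W$. The former event has positive prior probability, because the inputs are linearly independent and $\phi$ saturates. By dominated convergence, its posterior probability tends to one.

On this event, column $i$ of $\Phi$ equals $c_i\mathbf y$. Almost surely $|w_i\cdot x_1|\ne|w_i\cdot x_2|$, which forces $|c_i|=1$. The conditional mean of $a_i$ is then $c_iP/(NP+\sigma^2)$. By (F4), $m_S(f_\theta)$ is conditionally Gaussian with mean at most $k^{-1/2}$. It is therefore at most $k^{-1/2}$ with conditional probability at least $1/2$. The claim follows from $\|f_\theta-y\|\ge1-m_S(f_\theta)$. □
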